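\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\frobnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Note on Element-wise Matrix Sparsification\\ via Commuting Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Given a matrix $A\in\R^{n\times n}$, the algorithm of Drineas and Zouzias discards its small entries and samples the others according to their squares. We give a short, self-contained proof of their spectral norm guarantee, with the constant $28$ lowered to $25$. The original analysis quotes a matrix Bernstein inequality, which rests on the Golden--Thompson inequality. We replace both by one observation: averaging over a sample is an orthogonal projection that commutes with the matrices built from the other samples.
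\end{abstract}

\section{Introduction}

Element-wise sparsification, which goes back to Achlioptas and McSherry~\cite{AM07}, asks for a matrix $\widetilde A$ that has few non-zero entries and approximates a given $A\in\R^{n\times n}$ in the spectral norm. Drineas and Zouzias~\cite{DZ11} proposed Algorithm~\ref{alg:main} for this task. They proved that $28n\ln(\sqrt2 n)\frobnorm{A}^2/\epsilon^2$ samples give error at most $\epsilon$ with probability at least $1-1/n$. This note proves their theorem from first principles.

\begin{algorithm}
\caption{The sparsification algorithm of~\cite{DZ11}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A\in\R^{n\times n}$, an accuracy $\epsilon>0$, and a positive integer $s$.
\STATE \textbf{Form} $\widehat A$ from $A$ by replacing each entry with $|A_{ij}|<\epsilon/(2n)$ by zero. If $\widehat A=0$, return $\widetilde A=0$.
\STATE \textbf{Draw} independent positions $(i_1,j_1),\ldots,(i_s,j_s)$, each equal to $(i,j)$ with probability $p_{ij}=\widehat A_{ij}^2/\frobnorm{\widehat A}^2$.
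\STATE \textbf{Output:} $\displaystyle \widetilde A=\frac1s\sum_{t=1}^s\frac{\widehat A_{i_tj_t}}{p_{i_tj_t}}\,e_{i_t}e_{j_t}^T$.
\end{algorithmic}
\end{algorithm}

The following statement contains Theorem~1 of~\cite{DZ11}.

\begin{thm}\label{thm:main}
Let $n\ge1$, $A\in\R^{n\times n}$ and $\epsilon>0$. If Algorithm~\ref{alg:main} is run with
\begin{equation}\label{eqn:s}
s\ \ge\ \frac{25\,n\ln(\sqrt2 n)}{\epsilon^2}\,\frobnorm{A}^2,
\end{equation}
then its output satisfies
\[
\Prob\big(\norm{A-\widetilde A}\le\epsilon\big)\ \ge\ 1-n^{-1}.
\]
No more than $s$ entries of $\widetilde A$ are non-zero, and a single pass over $A$ suffices to compute it.
\end{thm}

The proof expands the even moments of the sampling error into products of independent matrices. In each product, the average over a given sample can be moved next to the first and the last factor that depend on that sample. This bounds the product by a number that does not depend on the order of the factors, and what remains is a scalar series. The tools are submultiplicativity of the operator norm, the multinomial theorem and Markov's inequality.

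As in~\cite{DZ11}, the choice $\epsilon=\eta\norm{A}$ gives a relative error bound in terms of the stable rank $\mathrm{sr}(A)=\frobnorm{A}^2/\norm{A}^2$.

\begin{cor}
Let $A\ne0$ and $\eta>0$. With $\epsilon=\eta\norm{A}$ and $s\ge25\,n\,\mathrm{sr}(A)\ln(\sqrt2n)/\eta^2$, Algorithm~\ref{alg:main} achieves $\norm{A-\widetilde A}\le\eta\norm{A}$ with probability at least $1-n^{-1}$.
\end{cor}

\section{Related Work}

The proof in~\cite{DZ11} computes the variance of one sample and then applies the matrix Bernstein inequality in the form given by Recht~\cite[Theorem~3.2]{Rec11}. Later papers~\cite{AKL13,KD14,BKKS21} change the sampling distribution but also rely on matrix Bernstein inequalities. Since the difficulty lies in that step, we compare our argument with the known ways of carrying it out (see also Table~\ref{table:summary}).

Recht follows Ahlswede and Winter~\cite{AW02}: he embeds the summands in symmetric matrices of twice the size and controls a trace exponential with the Golden--Thompson inequality. Tropp~\cite{Tro12} uses Lieb's concavity theorem instead, and this is also the proof in his recent survey~\cite{Tro26}. For summands with different distributions it gives a sharper variance parameter than our method does. In Algorithm~\ref{alg:main} the summands are identically distributed, and there is no such gain.

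Two established approaches avoid both of these theorems. Mackey et al.~\cite{MJCFT14} combine exchangeable pairs with a mean value trace inequality and a differential inequality, and then apply their method a second time to control a random variance. Tropp's elementary approach~\cite{Tro16} bounds the expected norm by symmetrization, a matrix Khintchine inequality, and a separate estimate for sums of positive semi-definite matrices. Both lose constant factors. Our argument has no random variance to control, and it uses no matrix exponential, symmetric dilation or semi-definite ordering.

Several ingredients below are borrowed. The truncation step (Lemma~\ref{lem:trunc}) and the content of Lemma~\ref{lem:one} are from~\cite{DZ11}. Expanding a trace and discarding the terms in which some variable occurs once is the classical moment method; see~\cite{FK81}. Bounding each non-commutative term by its commutative counterpart is Buchholz's strategy for the operator Khintchine inequality~\cite{Buc01}. The averaging projections are those of the Efron--Stein decomposition~\cite{ES81}, and the final series is the one in Bennett's inequality~\cite{Ben62}.

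The closest recent work is that of Bandeira et al.~\cite{BKNPW26}, who also let a random matrix act by multiplication on random vectors. They treat Gaussian series through creation and annihilation operators, and they announce Bernstein-type inequalities for a later paper. Our operators $M_tP_t$ and $P_tM_t$ play analogous roles, but we need no polynomial basis or decomposition by degree. The step for which we know no earlier source is the proof of Lemma~\ref{lem:word} by moving projections, together with its use to obtain the tail bound.

\begin{table}[ht]
\centering
{\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Citation} & \textbf{Non-commutativity handled by} & \textbf{Other steps}\\
\hline\hline
\cite{DZ11,Rec11} & Golden--Thompson inequality & dilation, matrix Laplace transform\\
\hline
\cite{Tro12,Tro26} & Lieb's concavity theorem & dilation, matrix Laplace transform\\
\hline
\cite{MJCFT14} & mean value trace inequality & exchangeable pairs, differential inequality\\
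\hline
\cite{Tro16} & matrix Khintchine inequality & symmetrization, semi-definite sums\\
\hline
This note & moving projections (Lemma~\ref{lem:word}) & multinomial theorem\\
\hline
\end{tabular}}
\caption{Ways to bound the norm of a sum of independent random matrices, such as $\widetilde A-\widehat A$.}\label{table:summary}
\end{table}

\section{Background}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and $e_1,\ldots,e_n$ is the standard basis of $\R^n$. The symbol $\norm{\cdot}$ means the Euclidean norm of a vector or the spectral norm of a matrix, and $\frobnorm{\cdot}$ is the Frobenius norm. The eigenvalues of $X^TX$ are non-negative and the largest is $\norm{X}^2$, so
\begin{equation}\label{eqn:trace}
\norm{X}^{2k}\le\tr\big((X^TX)^k\big)\qquad\text{for }k=0,1,2,\ldots.
\end{equation}
The case $k=1$ reads $\norm{X}\le\frobnorm{X}$.

\subsection{Sampling in One Pass}\label{sxn:onepass}

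We use the weighted reservoir sampling of~\cite{DKM06}, as in~\cite{DZ11}. Here, as there, $s$ is fixed before the pass starts. Any upper bound on $\frobnorm{A}$ is enough to choose an $s$ satisfying~\eqref{eqn:s}.

Skip the entries with $|A_{ij}|<\epsilon/(2n)$. Let $a_1,\ldots,a_m$ be the other entries in order of arrival, and maintain the running sum $F_\ell=a_1^2+\cdots+a_\ell^2$. Keep $s$ registers. When $a_\ell$ arrives, overwrite each register independently, with probability $a_\ell^2/F_\ell$, by the value and position of $a_\ell$. The registers are independent, and each one ends up holding the $\ell$-th entry with probability
\[
\frac{a_\ell^2}{F_\ell}\prod_{r=\ell+1}^m\frac{F_{r-1}}{F_r}=\frac{a_\ell^2}{F_m}=\frac{a_\ell^2}{\frobnorm{\widehat A}^2}.
\]
This is the distribution required in Step~3. The $s$ registers and $F_m$ determine $\widetilde A$.

\section{Proof of Theorem~\ref{thm:main}}

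Each sample contributes to one entry of $\widetilde A$, which gives the sparsity claim, and Section~\ref{sxn:onepass} gives the one-pass claim. For the error we use
\[
\norm{A-\widetilde A}\le\norm{A-\widehat A}+\norm{\widehat A-\widetilde A}.
\]
Lemma~\ref{lem:trunc} bounds the first term by $\epsilon/2$. Lemma~\ref{lem:tail} with $\delta=1/n$ bounds the second by $\epsilon/2$ with probability at least $1-1/n$. Its hypothesis is then exactly~\eqref{eqn:s}, because $\ln(2n^2)=2\ln(\sqrt2n)$.

\subsection{Bounding $\norm{A-\widehat A}$}

\begin{lem}\label{lem:trunc}
$\norm{A-\widehat A}\le\epsilon/2$.
\end{lem}

\begin{proof}
None of the $n^2$ entries of $A-\widehat A$ exceeds $\epsilon/(2n)$ in absolute value, so its Frobenius norm is at most $\epsilon/2$.
\end{proof}

\subsection{Bounding $\norm{\widehat A-\widetilde A}$}

If $\widehat A=0$, then $\widetilde A=\widehat A$. Otherwise let $\Omega$ be the set of positions of the non-zero entries of $\widehat A$, and put
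\[
q=\frac{\epsilon^2}{16n\frobnorm{\widehat A}^2},\qquad
X_t=\frac{\epsilon}{4n\widehat A_{i_tj_t}}\,e_{i_t}e_{j_t}^T,\qquad
M_t=X_t-\E X_t,\qquad
S=\sum_{t=1}^sM_t.
\]
The $t$-th summand in Step~4 equals $\frac{\epsilon}{4q}X_t$, and its mean is $\sum_{(i,j)\in\Omega}\widehat A_{ij}e_ie_j^T=\widehat A$. Hence
\begin{equation}\label{eqn:scale}
\widetilde A-\widehat A=\frac{\epsilon}{4sq}\,S.
\end{equation}
We first record what we need about a single sample.

\begin{lem}\label{lem:one}
We have $\norm{M_t}\le1$. For every fixed $x\in\R^n$, both $\E\norm{M_tx}^2$ and $\E\norm{M_t^Tx}^2$ are at most $q\norm{x}^2$.
\end{lem}

\begin{proof}
Since $|\widehat A_{i_tj_t}|\ge\epsilon/(2n)$, we have $\norm{X_t}\le1/2$, and so $\norm{M_t}\le1$. Centering does not increase a second moment, so
\[
\E\norm{M_tx}^2\le\E\norm{X_tx}^2=\sum_{(i,j)\in\Omega}p_{ij}\,\frac{\epsilon^2x_j^2}{16n^2\widehat A_{ij}^2}=\frac qn\sum_{(i,j)\in\Omega}x_j^2\le q\norm{x}^2.
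\]
For the transpose, replace $x_j$ by $x_i$.
\end{proof}

The next lemma is the main step. Set $w(0)=1$, $w(1)=0$, and $w(m)=q$ for $m\ge2$.

\begin{lem}\label{lem:word}
Let $W$ be a product, in any order, of matrices from $\{M_t,M_t^T:t\in[s]\}$, and let $m_t$ be the number of its factors with index $t$. Then
\[
\E\tr W\le n\prod_{t=1}^sw(m_t).
\]
\end{lem}

\begin{proof}
Consider the finite-dimensional space of random vectors $f:\Omega^s\to\R^n$, with inner product $\langle f,g\rangle=\E(f^Tg)$ and operator norm $\opnorm{\cdot}$. A random matrix acts on this space by pointwise multiplication, and its adjoint is its transpose. Let $P_tf$ be the expectation of $f$ over the $t$-th sample, with the other samples held fixed. By independence, $P_1,\ldots,P_s$ are commuting orthogonal projections. For $N\in\{M_t,M_t^T\}$ we have $\opnorm{N}\le1$ by Lemma~\ref{lem:one}, and also
\begin{equation}\label{eqn:rules}
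P_uN=NP_u\ \ (u\ne t),\qquad P_tNP_t=0,\qquad \opnorm{NP_t}\le\sqrt q,\qquad \opnorm{P_tN}\le\sqrt q.
\end{equation}
The first rule holds because $N$ does not depend on the $u$-th sample. For the next two, fix all samples but the $t$-th. Then $x=P_tf$ is a fixed vector, so $Nx$ has mean zero and mean square norm at most $q\norm{x}^2$. Averaging over the other samples gives $\E\norm{NP_tf}^2\le q\,\E\norm{P_tf}^2\le q\,\E\norm{f}^2$. The last rule follows because $P_tN$ is the adjoint of $N^TP_t$.

Let $P$ be the product of those $P_t$ with $m_t\ge1$. In $PWP$, use the first rule to move the left copy of each $P_t$ rightwards until it meets the first factor with index $t$. Likewise, move the right copy leftwards until it meets the last such factor. For example,
\[
P_1P_2\,\big(M_1^TM_2M_1^TM_2\big)\,P_1P_2=(P_1M_1^T)(P_2M_2)(M_1^TP_1)(M_2P_2).
\]
An index with $m_t=1$ produces $P_tNP_t=0$. An index with $m_t\ge2$ produces two factors of norm at most $\sqrt q$, and its other $m_t-2$ factors have norm at most $1$. Therefore $\opnorm{PWP}\le\prod_tw(m_t)$.

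Finally, the constant random vector $e_i$ has norm one and is fixed by the orthogonal projection $P$. Thus $\E W_{ii}=\langle e_i,PWPe_i\rangle\le\prod_tw(m_t)$, and we sum over $i\in[n]$.
\end{proof}

Now expand $(S^TS)^k$ into $s^{2k}$ products. When $m_1+\cdots+m_s=2k$, exactly $(2k)!/(m_1!\cdots m_s!)$ of them have $m_t$ factors with index $t$ for every $t$. By~\eqref{eqn:trace} and Lemma~\ref{lem:word},
\begin{equation}\label{eqn:moment}
\frac{\E\norm{S}^{2k}}{(2k)!}\le n\sum_{m_1+\cdots+m_s=2k}\ \prod_{t=1}^s\frac{w(m_t)}{m_t!}.
\end{equation}
Sum over $k\ge0$, and add on the right the non-negative terms with $m_1+\cdots+m_s$ odd. The sum then factors:
\[
\E\cosh\norm{S}\le n\Big(\sum_{m\ge0}\frac{w(m)}{m!}\Big)^s=n\big(1+(e-2)q\big)^s\le n\,e^{(e-2)sq}.
\]
By~\eqref{eqn:scale}, Markov's inequality and $\cosh y\ge e^y/2$,
\[
\Prob\big(\norm{\widehat A-\widetilde A}>\epsilon/2\big)=\Prob\big(\norm{S}>2sq\big)\le\frac{n\,e^{(e-2)sq}}{\cosh(2sq)}\le2n\,e^{-(4-e)sq}.
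\]
Since $4-e>32/25$, the right side is at most $\delta$ once $sq\ge\frac{25}{32}\ln(2n/\delta)$. Substituting the value of $q$ and using $\frobnorm{\widehat A}\le\frobnorm{A}$, we obtain the last lemma, which completes the proof of Theorem~\ref{thm:main}.

\begin{lem}\label{lem:tail}
Let $0<\delta\le1$ and $s\ge\frac{25}{2}\,n\epsilon^{-2}\frobnorm{A}^2\ln(2n/\delta)$. Then $\Prob\big(\norm{\widehat A-\widetilde A}>\epsilon/2\big)\le\delta$.
\end{lem}

\end{document}
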